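# When Can Inner Products Replace Tensor Products in Equivariant Graph Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

HEGNN [1] equips equivariant Graph Neural Networks (GNNs) with high-degree steerable features, but lets these features interact only through inner products. We ask whether sufficiently high degrees make up for the missing Clebsch-Gordan products, and answer the question on connected sparse graphs without any genericity assumption. If spherical harmonics are evaluated only on the input edges, as in HEGNN, the answer is negative. Exponentially many non-congruent graphs with at most three neighbors per node receive identical outputs at every degree, and some graphs with no symmetry degenerate in every degree in which the regular polyhedra do. We then allow the harmonics to be recomputed on learned vectors. With this one change, inner products identify every connected geometric graph, unless its centroid is occupied by a cut vertex with at least six neighbors. The number six is optimal. The proof turns an indistinguishable pair into a finite reflection group and excludes each possible group.

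## 1 Introduction

Equivariant GNNs differ mainly in how their steerable features interact. TFN [2] and MACE [3] use Clebsch-Gordan (CG) tensor products, which are expensive. EGNN [4] and PaiNN [5] keep only 3D vectors and reduce them to scalars. Cen et al. [1] showed that vector outputs must vanish on $k$-fold structures and regular polyhedra. Their remedy, HEGNN, adds higher degrees and still uses only inner products.

They support this design by proving that inner products of enough degrees recover the angles between the edges at two adjacent nodes [1, Theorem 4.1]. A list of angles, however, does not say how the edges fit together. This leaves a natural question: *with unlimited degree, width and depth, do inner products determine the graph?*

In this paper, we show that the answer depends on where the harmonics are evaluated. We call the number of neighbors of a node its *valence*, and reserve *degree* for representations. Our contributions are as follows:

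- We construct graphs on which HEGNN and all similar models fail at every degree. These models identify all graphs of valence at most $\Delta$ if and only if $\Delta\le2$.
- We show that, for these models, the degeneration found in [1] also occurs on graphs with trivial symmetry group.
- We prove that recomputing the harmonics on learned vectors removes every failure, except at a central cut vertex of valence at least six. The resulting models identify all graphs of valence at most $\Delta$ if and only if $\Delta\le5$, and all 2-connected graphs of any valence.

## 2 Related Works

**Completeness of equivariant GNNs.** Universality, completeness and degree bounds are well studied for point clouds, where all pairs of nodes are available [9–13]. On sparse graphs, the GWL test [7] gives an upper bound based on idealized injective aggregation. The closest result to ours is by Sverdlov and Dym [8]. They prove completeness of equivariant message passing on *generic* connected graphs, and name symmetric inputs as a limitation. Our positive result has no genericity assumption. Follow-up works to [1] study complete constructions [19] and the symmetry gained by the features of symmetric inputs [20].

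**Incompleteness.** Lists of distances and angles do not determine an atomic environment [14], and neither do descriptors with finite cutoffs [18]. Distance-based message passing fails on certain point clouds [15, 16], and our six-leaf example is of the same nature as the polyhedral examples in [16]. Our proof borrows the use of the centroid as an anchor from [10, 17], and the idea of resolving mirror ambiguities by repeated reflections from [10]. The recovery of multisets from Legendre sums comes from [1].

## 3 Theoretical Analyses

In this section, we define the class of models, construct a family of graphs with hidden handedness, and show that no degree reveals it. All proofs are in Appendix A.

### 3.1 Preliminaries

**Geometric graph.** A geometric graph $\mathcal G$ is a finite connected simple graph with at least one edge, pairwise distinct coordinates $\vec x_i\in\mathbb R^3$, and invariant node and edge attributes. An *arc* $(i,j)$ is an oriented edge with tail $i$ and head $j$. Two graphs are *congruent* if an element of $\mathrm E(3)$ maps one onto the other, preserving edges and attributes. The centroid of the nodes is $\vec x_c$.

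**Spherical harmonics.** We take $Y^{(l)}:\mathbb R^3\to\mathbb R^{2l+1}$ to be homogeneous of degree $l$, with $Y^{(1)}(\vec u)=\vec u$ and

$$\langle Y^{(l)}(\vec u),Y^{(l)}(\vec w)\rangle=\|\vec u\|^l\|\vec w\|^l\,P_l(\cos\angle(\vec u,\vec w)),\tag{1}$$

where $P_l$ is the Legendre polynomial. A *field of type $l$* assigns a vector in $\mathbb R^{2l+1}$ to every node, or to every arc. Fields of type 0 are *scalar*.

**Definition 3.1 (Static network).** A static network of degree $L\ge1$ starts from the attributes, the constant 1, and the arc fields $Y^{(l)}(\vec x_j-\vec x_i)$ for $l\le L$. It applies finitely many of the following operations:

- (O1) copy a node field to the arcs from their tails or heads, or sum an arc field over the arcs leaving each node;
- (O2) apply a function pointwise to several scalar fields;
- (O3) add two fields of the same type, or multiply a field by a scalar field;
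- (O4) take the inner product of two fields of the same type.

Its *outputs* are sums of node fields over all nodes.

EGNN, PaiNN, SO3krates [6] and HEGNN are static networks. Coordinate updates are covered, because the accumulated displacement is a type-1 field.

A network *separates* two graphs if one of its scalar outputs differs on them. A class of networks *identifies* $\mathcal G$ if every graph not congruent to $\mathcal G$ is separated from it by some member of the class.

### 3.2 Propeller Graph

Let $\mathcal G_0$ be the edge graph of a regular $k$-gon or a regular polyhedron, centered at the origin, with full symmetry group $\mathfrak H\le\mathrm O(3)$. Let $n$ be its valence.

At a vertex $\vec v$, take equally spaced unit vectors $\vec w_0,\dots,\vec w_{2n-1}$ orthogonal to $\vec v$. Number them counterclockwise as seen from outside, so that the even ones point along the projections of the edges at $\vec v$. Indices are taken modulo $2n$.

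**Example 3.2 (Propeller graph).** Attach to every vertex $\vec v$ a radial path through the *hubs* $2\vec v,\dots,(r+1)\vec v$. Give every hub $\vec y$ a sign $s(\vec y)=\pm1$, and attach to it the $n$ two-edge paths, or *blades*,

$$\vec y,\qquad \vec y+\epsilon\vec w_{2j},\qquad \vec y+\epsilon\vec w_{2j}+\epsilon\vec w_{2j+s(\vec y)}\qquad(0\le j<n).$$

Here $\epsilon>0$ is small enough that all coordinates are distinct, and all attributes are equal. We denote this graph by $\mathcal G_s$.

The sign is the handedness of a propeller. Changing it preserves the set of edge vectors and alters only which follows which.

### 3.3 Static networks on propeller graphs

**Theorem 3.3.** *Every output of every static network on $\mathcal G_s$ is independent of $s$ and is fixed by $\mathfrak H$.*

Thus the network behaves as though the graph had all the symmetries of $\mathcal G_0$, although the signs can destroy them.

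**Corollary 3.4.**

1. *For every $k\ge3$, there are at least $2^k/(4k)$ pairwise non-congruent graphs with $6k$ nodes and valence at most 3, no two of which are separated by a static network.*
2. *For every $\mathcal G_0$, some $\mathcal G_s$ has trivial symmetry group, yet every static network outputs zero on it in each degree that [1, Table 1] lists for $\mathcal G_0$.*

For instance, on an asymmetric graph built from the dodecahedron, the pooled features of HEGNN vanish for $l\in\{2,4,8,14\}$ and for all odd $l$. The valence in the first statement cannot be lowered.

**Theorem 3.5.** *Static networks of degree 1 identify every graph of valence at most 2.*

## 4 Refreshing the Harmonics

The two edges of a blade reach the hub in separate harmonics, so their pairing is lost in the sum. This suggests evaluating harmonics after vectors have been combined.

**Refreshed networks.** A *refreshed network* of degree $L$ may use one more operation:

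- (O5) apply $Y^{(l)}$, with $l\le L$, to a type-1 field.

An example is repeating the initialization of HEGNN on updated coordinates. Features of degree above 1 still interact only through inner products.

**Expressivity.** Let $\kappa(\mathcal G)$ be the largest number of arcs $(i,j)$ that share the same triple

$$(\|\vec x_i-\vec x_c\|,\ \|\vec x_j-\vec x_c\|,\ \|\vec x_i-\vec x_j\|).$$

It is at most twice the number of edges. It equals 1 for generic graphs with at least three nodes, and 4, 6 and 12 for the ideal bond graphs of methane, ethane and benzene.

**Theorem 4.1.** *Suppose that $\mathcal G$ has no cut vertex of valence at least 6 located at $\vec x_c$. Then refreshed networks of degree $\kappa(\mathcal G)$ identify $\mathcal G$.*

The proof considers the span of the vectors that can be computed on an arc. A three-dimensional span reveals the whole graph. A two-dimensional span reveals each arc up to one mirror reflection. The main step shows that these mirror ambiguities cannot all be consistent with one another.

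The exception in Theorem 4.1 is real. For $0<|t|<1/2$, take unit vectors $\vec a_1,\vec a_2,\vec a_3$ with pairwise inner products $t$. Let $\mathcal S_t$ be the star joining the origin to the six points $\pm\vec a_1,\pm\vec a_2,\pm\vec a_3$. It is an octahedral complex, stretched or flattened along a threefold axis according to the sign of $t$.

**Theorem 4.2.** *No refreshed network separates $\mathcal S_t$ from $\mathcal S_{-t}$. One CG product of degree-2 features, followed by an inner product, does.*

Finally, the network in Theorem 4.1 need not depend on the graphs being compared.

**Corollary 4.3.** *For every $m$, one refreshed network of degree $2m$ separates all non-congruent pairs of graphs with at most $m$ edges in which at least one graph satisfies the hypothesis of Theorem 4.1.*

*Table 1: The reach of inner products when the degree is unrestricted.*

| Harmonics evaluated on | Identifies all graphs of valence $\le\Delta$ | Failure at the next valence |
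|---|---|---|
| input edges (static) | if and only if $\Delta\le2$ | propeller graphs |
| learned vectors (refreshed) | if and only if $\Delta\le5$ | distorted octahedral stars |

## 5 Conclusion

We determined the valences for which inner products of steerable features identify all geometric graphs. Raising the degree of HEGNN does not suffice, even at valence three. Recomputing the harmonics suffices up to valence five. At higher valence, a failure requires a cut vertex at the centroid.

## A Theoretical Details

### A.1 Proofs of the negative results

**Proof of Theorem 3.3.** Call $\mathcal G_0$ together with the radial paths the *trunk*. We show by induction that every field has two properties.

1. On the trunk, it is independent of $s$ and $\mathfrak H$-equivariant.
2. Consider one of the two nodes or four arcs of a blade with hub $\vec y$ and edge directions $\vec w,\vec w'$. There, a scalar field equals $\gamma$, and a field of type $l\ge1$ equals
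$$T_{\vec y}+\alpha Y^{(l)}(\vec w)+\beta Y^{(l)}(\vec w').$$
The numbers $\alpha,\beta,\gamma$ and the $\mathfrak H$-equivariant map $\vec y\mapsto T_{\vec y}$ depend only on $\|\vec y\|$ and on the place within the blade.

The inputs have these properties. Copying, (O2), (O3) and summation at nodes other than hubs preserve them.

For (O4), note that $\mathfrak H$ is transitive on the pairs $(\vec v,\vec w_{2j})$, and also on the pairs $(\vec v,\vec w_{2j+1})$. Hence $\langle T_{\vec y},Y^{(l)}(\vec w)\rangle$ and $\langle T_{\vec y},Y^{(l)}(\vec w')\rangle$ do not depend on the vertex, the blade or the sign. The same holds for the product of two terms $T_{\vec y}$, and for $\langle Y^{(l)}(\vec w),Y^{(l)}(\vec w')\rangle=P_l(\cos(\pi/n))$.

Summing over the blades of a hub gives

$$nT_{\vec y}+\alpha\sum_jY^{(l)}(\vec w_{2j})+\beta\sum_jY^{(l)}(\vec w_{2j+1}),$$

which is equivariant and independent of $s$. This completes the induction. The same formula shows that the sum over all nodes is independent of $s$ and fixed by $\mathfrak H$. ∎

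**Proof of Corollary 3.4.** A congruence $h$ between two propeller graphs preserves $\mathcal G_0$, which is the union of their cycles. So $h\in\mathfrak H$, and $h$ turns a hub of sign $s$ into a hub of sign $\det(h)s$.

For the first statement, take the $k$-gon and $r=1$. There are $2^k$ sign patterns, and $|\mathfrak H|=4k$.

For the second, take $r$ large and give the radial paths distinct sign words, all starting with $+1$. A symmetry then has determinant 1 and fixes every vertex, so it is the identity. In the listed degrees, $\mathfrak H$ fixes only the zero vector [1], and Theorem 3.3 applies. ∎

**Proof of Theorem 4.2.** Let $T^{(l)}=\sum_{\vec u}Y^{(l)}(\vec u)$, summed over the six leaves. We claim that every field of type $l\ge1$ equals $\beta T^{(l)}$ at the center, and $\alpha Y^{(l)}(\vec u)+\beta T^{(l)}$ at the leaf $\vec u$ and its two arcs. Moreover, the coefficients and all scalar fields are independent of $\vec u$ and of the sign of $t$.

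Operations (O1)–(O3) preserve the claim. So does (O4), because the inner products of any leaf with all six leaves are $1,-1,t,t,-t,-t$. So does (O5), because $T^{(1)}=0$. Hence all scalar outputs agree.

In Cartesian form, $T^{(2)}$ is a constant multiple of $Q=\sum_{\vec u}\vec u\vec u^\top-2I$, whose eigenvalues are $4t,-2t,-2t$. The inner product of $Q$ with the traceless part of $Q^2$ is $\operatorname{tr}Q^3=48t^3$. This invariant separates the two stars. ∎

### A.2 Colors and frames

Fix a degree $L$ and one of the two classes of networks. From now on, the functions in (O2) are polynomials. Let $\mathcal G,\mathcal G'$ be two graphs that no such network separates, both with centroid at the origin.

A *field* now means a field computed by some network. Networks can be run side by side, so fields are closed under the allowed operations. A *copy* is a graph $g\mathcal G$ or $g\mathcal G'$ with $g\in\mathrm O(3)$. Fields on copies are given by equivariance.

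**Lemma A.1.** *The coordinates $\vec x_i$ form a field. If $v$ is a field, then so is the constant field equal to the sum of $v$ over the graph.*

*Proof.* By (O1), we may assume that $v$ is a node field. Let $\Lambda$ be the graph Laplacian. Both $\Lambda v$ and $\Lambda\vec x$ are fields. Choose a polynomial $q$ with $\lambda q(\lambda)=1$ at every nonzero Laplacian eigenvalue of either graph. By connectivity, $q(\Lambda)\Lambda$ subtracts the mean. This gives $\vec x$ and the mean of $v$. The two graphs have equally many nodes, so it also gives the sum. ∎

**Colors.** Two nodes, or two arcs, have the same *color* if all scalar fields agree on them. By polynomial interpolation, the indicator of each color is a field. Consequently, each color occurs equally often in $\mathcal G$ and $\mathcal G'$. By Lemma A.1, an arc color occurs at most $\kappa(\mathcal G)$ times in each.

**Frames.** The type-1 arc fields on the two graphs form a finite-dimensional space. Fix a basis, and let the *frame* $F_e\in\mathbb R^{3\times C}$ list its values on the arc $e$. Every type-1 arc field has the form $e\mapsto F_ea$ for some $a\in\mathbb R^C$. We use two facts.

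- The frame determines the color of $e$, because the indicator of a color times $\vec x_j-\vec x_i$ is a field. It determines all type-1 node fields at both ends, including the coordinates. It also determines the frame of the reversed arc, because arc fields are closed under reversal.
- The color determines $F_e^\top F_e$. Hence frames of the same color differ by an element of $\mathrm O(3)$.

We may therefore identify arcs with their frames, and copies with their sets of frames. A frame is *common* to two copies if it belongs to both. If all frames of one copy are common, the copies coincide.

Let $W_e$ be the column space of $F_e$, and call its dimension the *rank* of $e$. Let $W_i$ be the space of values of type-1 node fields at $i$. Then $\vec x_i\in W_i\subseteq W_e$ for every arc $e$ at $i$. A node is *null* if $W_i=0$. A graph has at most one null node, located at the origin.

**Lemma A.2.** *Consider two copies, and a node $i$ of the first that is null or is an end of a common arc. Let $P$ and $P'$ be the sets of non-common frames of a given color that leave the position $\vec x_i$ in the first and second copy.*

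1. *We have $|P|=|P'|\ne1$.*
2. *Suppose that all ranks are at most 2, that $i$ is not null, and that $P\neq\emptyset$. Then $W_i$ is a line, and the frames in $P\cup P'$ have rank 2 and lie in at least two different planes through $W_i$.*

*Proof.* The second copy has a node at $\vec x_i$ with the same color and the same type-1 fields as $i$. The number of outgoing frames of the given color is a node field, and so is each column of their sum. Thus $P$ and $P'$ have the same size and the same sum. They are disjoint, so their size is not 1.

For the second statement, the color fixes the projection $F^\parallel$ of these frames onto $W_i$. The frames are not all equal, so their column spaces strictly contain $W_i$. Hence $W_i$ is a line and their rank is 2. Comparing Gram matrices, all outgoing frames of this color have the form

$$F^\parallel+\vec n\,\rho^\top,\qquad \vec n\perp W_i,\quad\|\vec n\|=1,\tag{2}$$

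with a fixed $\rho\ne0$. A plane contains at most two such frames, while $|P\cup P'|\ge4$. ∎

**Proof of Theorem 3.5.** Move $\mathcal G'$ so that one arc is common. At either end of a common arc, at most one outgoing arc of $\mathcal G$ is non-common. By Lemma A.2(1), none is. By connectivity, all arcs are common. ∎

### A.3 Proof of Theorem 4.1

We now use refreshed networks with $L\ge\kappa(\mathcal G)$. We must show that $\mathcal G$ and $\mathcal G'$ are congruent.

**Lemma A.3.** *For each arc color $c$, the color of an arc $e$ determines the multiset of matrices $F_e^\top F_f$, where $f$ ranges over the arcs of color $c$ in the copy containing $e$.*

*Proof.* For $a,b\in\mathbb R^C$ and $l\le L$, operation (O5) and Lemma A.1 give the scalar field

$$e\mapsto\Big\langle Y^{(l)}(F_ea),\sum_{f\text{ of color }c}Y^{(l)}(F_fb)\Big\rangle .$$

The norms of $F_ea$ and $F_fb$ are fixed by the colors. By (1), the color of $e$ therefore determines the first $L$ power sums of the numbers $a^\top F_e^\top F_fb$. There are at most $L$ such numbers, so Newton's identities give their multiset. Finally, choose $a,b$ so that $M\mapsto a^\top Mb$ is injective on the finitely many matrices involved. ∎

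If some arc has rank 3, move $\mathcal G'$ to make it common. Lemma A.3 then shows that all frames are common. **From now on, all ranks are at most 2.**

**Mirrors.** The *mirror* of a rank-2 frame $F_e$ is the reflection $\sigma$ in the plane $W_e$. A frame $F$ is determined, up to replacing it by $\sigma F$, by its projection onto this plane and its Gram matrix. Let $\mu,\mu'$ be the indicator functions of the frame sets of two copies. By Lemma A.3,

$$\sigma(\mu-\mu')=-(\mu-\mu')\quad\text{whenever $\sigma$ is the mirror of a common frame.}\tag{3}$$

**Branches.** Partition the edges into *branches* by putting two edges together whenever they share a non-null node. A *spoke* is an arc leaving the null node. The vectors of the spokes of any one color have equal length and sum to zero.

If there are several branches, the null node is a cut vertex at the centroid. Then every branch contains a spoke, and by hypothesis **there are at most five spokes**.

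A branch is *straight* if all its arcs have rank 1, and *bent* otherwise. The color of an arc determines which kind of branch it lies in, because indicators can be passed through non-null nodes. In a bent branch, every frame lies in the plane of some rank-2 frame of that branch.

Call a node as in Lemma A.2(2) a *frontier*. In a branch without a frontier, either all arcs are common or none is. In particular, a straight branch with a common arc is entirely common.

**Step 1: the unions of the bent branches are congruent.**

In this step, $\mathcal F,\mathcal F'$ contain only the frames of bent branches. Identity (3) still holds, since it holds color by color. Suppose that $\mathcal F\ne g\mathcal F'$ for all $g\in\mathrm O(3)$. Let $\Gamma$ be the group generated by all mirrors of $\mathcal F$.

Choose any rank-2 frame of $\mathcal F$ as a *base*, let $\sigma$ be its mirror, and move $\mathcal G'$ to make it common. Put

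$$A=\mathcal F\setminus\mathcal F',\qquad B=\mathcal F\setminus\sigma\mathcal F'.$$

Both sets are nonempty. By (3), they are disjoint, and

$$\delta_A:=\mu-\mu'=1_A-1_{\sigma A},\qquad \delta_B:=\mu-\sigma\mu'=1_B-1_{\sigma B}.$$

Let $M_A$ be the set of mirrors of the rank-2 frames in $A\cup\sigma A$, and define $M_B$ likewise. By Lemma A.2, one of the following holds for $A$, and likewise for $B$:

- (a) $|M_A|\ge2$;
- (b) $|M_A|=1$, and $A$ is a union of branches that lies in one plane and contains at least two spokes.

The base is not in $A$, so (b) requires several branches.

Define

$$\Gamma_A=\{g\in\mathrm O(3):g\delta_A=\det(g)\delta_A\}.$$

This group permutes the finite support of $\delta_A$, which contains a rank-2 frame. So it is finite, and it preserves $M_A$ under conjugation. It contains no element of $M_A$, because such a reflection fixes a point of the support. By (3), it contains the mirror of every rank-2 frame in $\mathcal F\setminus A$. In particular, it contains $\sigma$ and $M_B$. The same statements hold with $A$ and $B$ exchanged.

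It follows that $N_A=\langle M_A\rangle$ is a normal subgroup of $\Gamma$ contained in $\Gamma_B$. Likewise, $N_B=\langle M_B\rangle$ is normal and contained in $\Gamma_A$. Since $\Gamma\subseteq N_A\Gamma_A$, we obtain:

> $\Gamma$ is finite, $\sigma\notin M_A\cup M_B$, and no element of $M_A$ is conjugate in $\Gamma$ to an element of $M_B$.

We recall the nontrivial finite reflection groups in $\mathrm O(3)$ [21]:

- the dihedral group with $n\ge1$ vertical mirrors, with or without an added horizontal mirror. The vertical mirrors form one conjugacy class for odd $n$, and two alternating classes for even $n$;
- the groups of the tetrahedron and the icosahedron, each with one class of mirrors;
- the group of the cube, with a class of three coordinate mirrors and a class of six diagonal mirrors.

Call the base *wide* if (a) holds for both $A$ and $B$. A wide base leaves only two possibilities.

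*The group $\Gamma$ is of dihedral type with even $n\ge4$.* Then $M_A$ meets one class of vertical mirrors, and $M_B$ meets the other. The second class lies in $N_B\subseteq\Gamma_A$, and the group it generates is transitive on the first class. So $M_A$ contains the whole first class. Symmetrically, $M_B$ contains the second. Hence $\sigma$ is not vertical.

*The group $\Gamma$ is that of the cube.* Say $M_A$ consists of coordinate mirrors. Then $N_B$ contains all diagonal mirrors, so it is transitive on the coordinate mirrors. Hence $M_A$ contains all three, and $\sigma$ is not a coordinate mirror.

The mirrors of $\mathcal F$ generate $\Gamma$. So one of them is vertical in the first case, and one is a coordinate mirror in the second. Since $\Gamma$ does not depend on the base, **some base is not wide**. With a single branch, this is already a contradiction.

Otherwise, take such a base, say with $M_A=\{\tau\}$. Then $\tau$ is central in $\Gamma$, and we regard its plane as horizontal. The other mirrors of $\mathcal F$ are vertical. They generate a dihedral subgroup of $\Gamma_A$ with $n\ge1$ mirrors, and its rotation of order $n$ preserves $A$.

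If $n\ge4$, then $A$ has at least four spokes, and their vectors sum to zero. The remaining spokes also sum to zero, so there are at least two of them. This gives six spokes, a contradiction.

If $n\le3$, no base is wide. Taking a base in $A$ yields a second central reflection, so $n\le2$ and $\Gamma$ has at most three reflections. For every base, the sets $\{\sigma\},M_A,M_B$ are disjoint and nonempty. Hence there are exactly three reflections, and (b) always holds for both $A$ and $B$. Using two bases in different planes, we find that each of the three planes contains bent branches with at least two spokes in total. Again there are six spokes. This completes Step 1.

It remains to treat graphs that have straight branches. A rank-1 spoke is determined by its color and its vector.

**Step 2: all branches are straight.**

With one branch, it suffices to make one arc common. With several, it suffices to match the colored spoke vectors. By Lemma A.3, a spoke's color determines its multiset of inner products with the spokes of each color. Each color has at least two spokes, and there are at most five in total. In every case, the Gram matrix of the spoke vectors is determined up to relabeling:

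- *One color with two or three spokes.* They form an antipodal pair or an equilateral triangle.
- *One color with four spokes.* The zero sum gives $\langle\vec u_1,\vec u_2\rangle=\langle\vec u_3,\vec u_4\rangle$ and the two analogous identities. So one row determines the matrix.
- *One color with five spokes.* Each off-diagonal value defines a regular graph on five vertices. So there is either one value, or two values on complementary pentagons.
- *Two colors.* One is a pair $\pm\vec a$, and the other is a pair or an equilateral triangle. The inner products with $\vec a$ determine the matrix.

Hence the graphs are congruent.

**Step 3: both kinds of branches occur.**

Suppose that the graphs are not congruent. By Step 1, we may assume that their bent branches coincide.

The spokes of straight branches all have one color. Their vectors form an antipodal pair or an equilateral triangle, which we call $X$ in $\mathcal G$ and $X'$ in $\mathcal G'$. We have $X\ne X'$, and the bent branches contain at most $5-|X|$ spokes.

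Let $\sigma$ be any mirror of $\mathcal G$. By (3), $X'\subseteq X\cup\sigma X$. So $X'$ shares at least $|X|-1$ vectors with $X$ or with $\sigma X$. All three sets sum to zero, and therefore $X'=\sigma X$. Consequently, $\sigma$ does not preserve the set of bent frames, since otherwise $\sigma\mathcal G=\mathcal G'$. We now apply Lemma A.2 to the bent branches of $\mathcal G$ and $\sigma\mathcal G$.

*Case 1: $X$ and $X'$ span different subspaces.* Exactly two reflections exchange two given lines, or two given planes, and their planes are perpendicular. All mirrors of $\mathcal G$ are among these two.

Frames in the plane of $\sigma$ are common. So the non-common rank-2 frames lie in the other plane, and there is no frontier. That plane therefore contains whole bent branches with at least two spokes. Repeating the argument with its reflection gives two further spokes. This contradicts $5-|X|\le3$.

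*Case 2: $X$ and $X'$ are triangles in the same plane.* Call this plane horizontal. The reflections exchanging $X$ and $X'$ are vertical, and their planes meet at multiples of $60^\circ$.

The bent branches have only two spokes. If there were no frontier, both spokes would be non-common, and hence so would all bent frames. This is false for the frame whose mirror is $\sigma$. So there is a frontier $i$, with non-common outgoing arcs of some color $c$. The line $W_i$ lies in two vertical planes, so it is the vertical axis.

By Lemma A.3, every tail $j$ of an arc of color $c$ in $\mathcal G$ has $W_j\perp X$. These tails lie on the vertical axis at one distance from the origin, so there are at most two. They have equally many outgoing arcs of color $c$.

Choose $b$ so that $\vec n_f=F_fb$ is a horizontal unit vector for one arc $f$ of color $c$, and hence for all of them. Measured from the plane of $\sigma$, the azimuths $\phi_f$ of these vectors are multiples of $60^\circ$. By Lemma A.3, the sum $\sum_f\langle\vec u,\vec n_f\rangle^2$ is the same for the three vectors $\vec u\in X$. This forces

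$$\sum_f\exp(2\sqrt{-1}\,\phi_f)=0.$$

The terms are cube roots of unity, so their number is divisible by 3. Hence three or six arcs of color $c$ leave $i$.

The sum of their vectors $\vec n_f$ lies in $W_i$, so it is zero. They therefore form an equilateral triangle or a regular hexagon, with azimuths that are multiples of $60^\circ$. Either is invariant under $\sigma$. By (2), all arcs of color $c$ leaving $i$ are common, a contradiction. ∎

### A.4 Proof of Corollary 4.3

Fix two abstract graphs with at most $m$ edges. For a network of degree $2m$ with polynomial functions in (O2), the difference of its scalar outputs on the two graphs is a polynomial in their coordinates and attributes. By Hilbert's basis theorem, finitely many of these polynomials have the same common zeros as all of them.

There are finitely many pairs of abstract graphs. Run all the selected networks side by side, and apply Appendix A.3, using $\kappa\le2m$. ∎

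## B Limitation

Our results concern exact separation, and we report no experiments. The positive results allow several channels, all the operations listed, and a depth that grows with the graph. They are not claims about one fixed implementation. We do not claim that the degree $\kappa(\mathcal G)$ is optimal, and we leave open whether a bound depending only on the valence suffices for refreshed networks.
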